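# Order Statistic Spacings for Instance-Optimal Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider independent component analysis (ICA) with $d$ sources of unknown distribution. Known finite-sample guarantees decay no faster than $n^{-1/2}$, although a source with a sharp edge carries far more information. Our goal is to recover each source at the best rate that its own distribution allows. We prove concentration inequalities for spacings and top-rank sums of random variables whose two tails have non-decreasing hazard rate, a family that contains all log-concave laws. We use them to analyse Spacing-Weighted ICA (SW-ICA). Its error for each source is an explicit functional of that source's hazard rate, ranging from $\sqrt{d/n}$ for a Laplace source to $d/n$ for a uniform one. A lower bound matches this for every choice of source densities, even when they are known. The rate is attained once $n$ is linear in $d$, and in polynomial time once $n$ is polynomial in $d$.

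## 1 Introduction

Independent component analysis is the problem of undoing an unknown linear mixing. A learner observes $n$ independent copies of $X=AS$, where $A\in\mathbb R^{d\times d}$ is invertible and the coordinates of $S$, called sources, are independent. It must find vectors $w_1,\dots,w_d$ such that each $\langle w_i,X\rangle$ is close to a multiple of one source. With uniform sources, this is the problem of learning a parallelepiped (Frieze et al., 1996; Nguyen & Regev, 2006).

Most analyses of ICA rest on the concentration of averages, which yields errors of order $n^{-1/2}$. Order statistics can be far more precise. Zhang & Ong (2021), building on Boucheron & Thomas (2012), control them through one observation: under a non-decreasing hazard rate, their spacings are dominated by scaled independent exponentials. They apply this to quantile bandits. We use it to determine how accurately each source can be separated.

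| Source | Uniform, exponential | Semicircle | Triangular | Laplace |
|---|---|---|---|---|
| Worst-case rate | $\sqrt{d/n}$ | $\sqrt{d/n}$ | $\sqrt{d/n}$ | $\sqrt{d/n}$ |
| Optimal rate (this work) | $d/n$ | $(d/n)^{2/3}$ | $\sqrt{d/(n\log(n/d))}$ | $\sqrt{d/n}$ |

*Table 1. Error in recovering one source, at constant confidence.*

Table 1 shows what is at stake. A contrast based on the sample range suits a uniform source and is poor for a Laplace source. Both may occur in one mixture, and the learner is told neither. Moreover, the edge of a uniform source is blurred until that source has been separated accurately.

Our **contributions** are: **(i)** Concentration inequalities for spacings under interference, and for weighted top-rank sums. **(ii)** A sequence of linear programs that turns any root-$n$ estimate of a column of $A$ into an optimal estimate of the corresponding row of $A^{-1}$. **(iii)** An error bound for SW-ICA with no logarithmic loss and no symmetry or boundedness assumption. **(iv)** A matching lower bound for every source and every confidence level.

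## 2 Concentration Inequalities

This section states the inequalities used in Section 4. Their proofs are in Appendix A. We write $z_{(1)}\ge\dots\ge z_{(m)}$ for the sorted entries of $z\in\mathbb R^m$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $C_q$ depends only on $q$.

### 2.1 Problem Setting

**Assumption 1 (Two-sided IHR).** Each source has mean $0$, variance $1$, and a density $f$ that is positive on an open interval and zero elsewhere. With $F$ its c.d.f., $f/(1-F)$ is non-decreasing and $f/F$ is non-increasing on that interval.

These are the bi-log-concave laws of Dümbgen et al. (2017). They include all log-concave laws, and they may be skewed or multimodal.

**Definition 1 (Hazard rate and complexity).** For $\xi\sim f$, define $Q(p)$ by $\mathbb P(\xi>Q(p))=p$, and let $h_+(p)=f(Q(p))/p$. Let $h_-$ be the same function for $-\xi$. For $0<\varepsilon\le1/4$, put
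$$I_f(\varepsilon)=\int_\varepsilon^{1/2}\big(h_+(p)^2+h_-(p)^2\big)\,dp,\qquad r_f(\varepsilon)=\sqrt{\varepsilon/I_f(\varepsilon)}.$$

**Lemma 1.** Under Assumption 1, let $h$ be $h_+$ or $h_-$.

(a) For $p\le p'\le1/2$, we have $h(p')\le h(p)\le2(p'/p)h(p')$. Also $h_0:=h_\pm(1/2)\ge1/4$.

(b) $h(\varepsilon)r_f(\varepsilon)\le4$ and $r_f(\varepsilon)\le6\sqrt\varepsilon$.

(c) For $\varepsilon\le\varepsilon'\le1/4$, we have $I_f(\varepsilon)\le C(\varepsilon'/\varepsilon)I_f(\varepsilon')$ and $r_f(\varepsilon)\le r_f(\varepsilon')\le C(\varepsilon'/\varepsilon)r_f(\varepsilon)$.

(d) $\mathbb E e^{\theta\langle v,S\rangle}\le e^{C\theta^2}$ for all unit vectors $v$ and all $|\theta|\le c$.

For the rest of this section, fix a source $i$. Let $(\xi,U)$ be $(S_i,S_{-i})$ or its negative, where $S_{-i}$ collects the other sources. Let $h$ be the function $h_+$ of $\xi$, and let $(\xi_t,U_t)_{t\le m}$ be independent copies. Fix a power of two $k$ with $4\le k\le m/8$, and define the dyadic ranks
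$$\mathcal K(k,m)=\{k,2k,4k,\dots\}\cap[1,m/8].$$
The index $j$ ranges over this set.

### 2.2 Order Statistics

Our first lemma says that spacings reveal the hazard rate even when the other sources interfere slightly.

**Lemma 2 (Spacings under interference).** There is a universal $c_0>0$ with the following property. Let $y_t=\xi_t+\langle u,U_t\rangle$, where $\|u\|\,h(k/m)\le c_0$. With probability at least $1-Ce^{-ck}$,
$$c\le h(j/m)\,\big(y_{(j)}-y_{(2j)}\big)\le C\qquad\text{for all }j.$$

Next, fix weights $\lambda_j$, not all zero, and $\eta\in(0,1]$, and define $V$ and $\rho$ as follows:
$$0\le\lambda_j\le h(j/m),\qquad V=\sum_j j\lambda_j^2,\qquad \rho=\eta\sqrt{k/V}.\tag{1}$$
For $1\le b\le j/4$, let $G_{j,b}=\xi_{(j+1-b)}-\xi_{(j+b)}$. Let $N_j$ count the indices $b$ with $G_{j,b}\le\rho/2$.

**Lemma 3 (Left tail for the number of small spacings).** Under (1), with probability at least $1-Ce^{-c\eta k}$,
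$$\sum_j\lambda_jN_j\ge\rho V/128.$$

**Comparison with related work:** Zhang & Ong (2021) bound one order statistic using a global lower bound on the hazard rate. Lemma 3 uses the local hazard rate at each rank and treats all ranks jointly. This is needed because a single $N_j$ can be zero with high probability while the weighted sum concentrates. Dyadic gaps and inverse-gap weights come from Wang & Gao (2026), who estimate the centre of a symmetric density on the line. For symmetric $f$, $r_f$ agrees up to constants with their dyadic-gap functional, which they relate to the Hellinger modulus.

### 2.3 Top-Rank Sums

For $z\in\mathbb R^m$ with average $\bar z$, define
$$T_j(z)=\sum_{t\le j}(z_{(t)}-\bar z),\qquad L(z)=\sum_j\lambda_jT_j(z).$$
The function $L$ is non-negative, convex, piecewise linear and positively homogeneous. It is a rank dispersion in the sense of Jaeckel (1972). Write $\boldsymbol\xi=(\xi_t)_t$ and $\mathbf Uu=(\langle u,U_t\rangle)_t$.

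**Theorem 1 (Interference increases the dispersion).** Assume (1) and $d\le c\eta^2k$. With probability at least $1-Ce^{-c\eta^2k}$, we have $L(\boldsymbol\xi)\le C\sqrt{mV}$ and
$$L(\boldsymbol\xi+\mathbf Uu)-L(\boldsymbol\xi)\ge c\rho^2V\qquad\text{for all }u\text{ with }\|u\|=\rho.$$

**Corollary 1 (Tolerance to a tilted constraint).** Suppose also that $\|\zeta\|\le c\eta\sqrt{k/m}$. On the same event, every minimiser $(g_0,g)$ of $L(g_0\boldsymbol\xi+\mathbf Ug)$ subject to $g_0+\langle\zeta,g\rangle=1$ satisfies $\|g\|<\rho g_0$.

## 3 Roadmap for Concentration Proofs

The proofs start from the following classical fact.

**Rényi's representation** (see Boucheron & Thomas, 2012). Let $E_1,\dots,E_m$ be independent standard exponentials, and put $Y_t=\sum_{l=t}^mE_l/l$. Then $(\xi_{(t)})_t$ has the law of $(Q(e^{-Y_t}))_t$.

The derivative of $y\mapsto Q(e^{-y})$ is $1/h(e^{-y})$, which is non-increasing. Hence, in this coupling,
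$$\xi_{(t)}-\xi_{(t+1)}\le\frac{E_t}{t\,h(e^{-Y_{t+1}})}.\tag{2}$$
Reading the $E_t$ outward from rank $j$ as inter-arrival times bounds $N_j$ from below by a Poisson count. Different ranks use different $E_t$, so these counts are independent. This gives Lemma 3.

A small spacing across rank $j$ is a pair of samples that interference is likely to swap, and each swap increases $T_j$. The ranks of $\boldsymbol\xi$ are independent of $\mathbf U$, so the gains can be summed conditionally on $\boldsymbol\xi$. This gives Theorem 1.

**Remark 1 (What is specific to ICA).** In regression the covariates are observed. In ICA the other sources are known only through estimates that contain the target source, and this contamination is the tilt $\zeta$. Corollary 1 tolerates a tilt of order $\sqrt{k/m}$ even when $\rho$ is as small as $k/m$. As a result, poorly separated sources do not slow down the others.

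## 4 Unmixing Algorithm: SW-ICA

Let $d\ge2$, $0<\delta\le1/8$ and $D=d+\log(1/\delta)$.

**Definition 2 (Error).** For $x\in\mathbb R^d$, let $\tan_i(x)=\|x_{-i}\|/|x_i|$. For source $i$, the error of a row $w$ and the error of a column $a$ are
$$\mathrm{err}_i(w)=\tan_i(A^\top w),\qquad \mathrm{err}_i^*(a)=\tan_i(A^{-1}a).$$

Thus $\mathrm{err}_i(w)^2$ is the interference-to-signal ratio of $\langle w,X\rangle$. Gaussian sources are not identifiable, so we quantify the distance from Gaussianity with the cumulants $\kappa_\ell$.

**Assumption 2.** For known $q\ge3$ and $\gamma\in(0,1]$, every source satisfies $\max_{3\le\ell\le q}|\kappa_\ell(S_i)|\ge\gamma$.

A law under Assumption 1 is determined by its cumulants, so every non-Gaussian one satisfies this for some $q$ and $\gamma$.

SW-ICA computes pilot columns $a_1,\dots,a_d$ from half of the data. It then runs Algorithm 1 for each column on the other half, with $k$ a power of two of order $C_q\gamma^{-2}D$.

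> **Algorithm 1: Refine$(a,k)$, on $n$ samples**
>
> Let $m$ be the largest power of two with $4m\le n$. Put $k_s=2^sk$ and $m_s=2^{-s}m$. Let $s^*$ be the largest $s$ with $k_s\le m_s/8$.
>
> **For** each phase $s=s^*,s^*-1,\dots,0$, with ranks $j\in\mathcal K(k_s,m_s)$:
>
> 1. If $s=s^*$, set $\sigma=1$ and $\lambda_{k_s}=1$, and set all other weights to $0$.
> 2. Otherwise, compute $y_t=\langle w,X_t\rangle$ on $m_s$ fresh samples. For $\sigma=\pm1$, put $\lambda_j^\sigma=1/\big((\sigma y)_{(j)}-(\sigma y)_{(2j)}\big)$. Keep the sign and weights with the larger $\sum_jj(\lambda_j^\sigma)^2$.
> 3. On $m_s$ fresh samples, let $w$ minimise $\sum_j\lambda_jT_j\big((\sigma\langle w,X_t\rangle)_t\big)$ subject to $\langle w,a\rangle=1$.
>
> **Return** $w$.

Step 3 is a linear program, and the phases use at most $4m$ samples in total. Each phase removes enough interference for the next phase to read the hazard rate further into the tail.

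We give two pilots, specified in Appendix B.2. Pilot M searches for an ICA model that matches robust moment estimates. Pilot S is a spectral method.

### 4.1 Theoretical Analysis

**Theorem 2 (Refinement).** Under Assumption 1, let $k\ge Cd$ be a power of two, let $n\ge64k$, and let $a$ be a fixed vector with $\mathrm{err}_i^*(a)\le c\sqrt{k/n}$. With probability at least $1-Ce^{-ck}$, Algorithm 1 returns $w$ with
$$\mathrm{err}_i(w)\le C\,r_{f_i}(k/n).$$

**Theorem 3 (SW-ICA error upper bound).** Under Assumptions 1 and 2, run SW-ICA with Pilot M and $n\ge C_q\gamma^{-2}D$, or with Pilot S and $n\ge(D/\gamma)^{C_q}$. With probability at least $1-\delta$, after reordering the outputs,
$$\mathrm{err}_i(w_i)\le C_q\gamma^{-2}\,r_{f_i}(D/n)\qquad\text{for all }i.$$
With Pilot S, the algorithm takes polynomially many arithmetic operations, eigendecompositions and linear programs for fixed $q$.

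Let $\mathbf e_i$ be the $i$-th basis vector. For $u$ with $u_i=0$, define the shear $A_u=\mathrm{Id}+\mathbf e_iu^\top$.

**Theorem 4 (Lower bound).** Fix any densities satisfying Assumption 1, any source $i$, and $n\ge CD$. For every estimator $\hat w$, even one that knows $i$ and all the densities, there is $u$ with $\|u\|\le1/4$ such that, under $A=A_u$,
$$\mathbb P\big(\mathrm{err}_i(\hat w)\ge c\,r_{f_i}(D/n)\big)>\delta.$$

The lower bound also applies to unordered outputs. Suppose all rows have error at most $1/4$ under some ordering. In this family, the row for source $i$ is then the only one with $\tan_i(w)\le1/2$, so it can be identified.

Hence, for fixed $q$ and $\gamma$, the optimal error for source $i$ is of order $r_{f_i}(D/n)$. Knowing the densities and observing all the other sources exactly would improve it by only a constant factor.

*Sketch of Proof.* In source coordinates, Step 3 is the program of Corollary 1, with the pilot error as the tilt. Lemma 2 shows that the weights are comparable to the hazard rates, so $V$ is at least of order $m_sI_f(k_s/m_s)$. The new error is therefore a small multiple of $r_f(k_s/m_s)$, which is what Lemma 2 needs in the next phase. For the lower bound, we control how fast Gaussian interference increases the entropy of a source and apply Fano's inequality. Full proofs are in Appendix B. ∎

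**Comparison to related work:** Polynomial-time ICA goes back to Frieze et al. (1996), and Goyal et al. (2014) cover general cumulant conditions. Auddy & Yuan (2025) obtain the worst-case rate $\sqrt{d/n}$ over moment classes with non-zero kurtosis. Chen & Bickel (2006) prove asymptotic efficiency in fixed dimension under finite Fisher information, which excludes uniform and exponential sources. Samworth & Yuan (2012) prove consistency of the log-concave maximum likelihood estimator. Contrasts built on order statistics, spacings and ranges were proposed by Pham (2000), Learned-Miller & Fisher (2003) and Vrins et al. (2007). To our knowledge, no earlier finite-sample result for ICA adapts to the source laws at rates faster than $n^{-1/2}$.

The closest adaptive results concern simpler models. Compton & Valiant (2025) and Wang & Gao (2026) treat location estimation. Yi & Neykov (2021) treat regression with uniform noise. Compton & Schramm (2026) prove a Hellinger-modulus lower bound for regression and nearly match the known-noise risk for symmetric log-concave errors. Theorem 4 is the counterpart of their lower bound when the design consists of the other sources. Minimising a convex contrast under one linear constraint is familiar from dictionary learning (Spielman et al., 2012).

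## 5 Illustrative Examples

The examples below are exact calculations; we report no simulations.

**Edges.** Suppose a density behaves like $x^{\alpha-1}$ at distance $x$ from its sharpest endpoint, where $1\le\alpha\le2$. In that tail, $h(p)\asymp p^{-1/\alpha}$. Hence $r_f(\varepsilon)\asymp\varepsilon^{1/\alpha}$ for $\alpha<2$, and $r_f(\varepsilon)\asymp\sqrt{\varepsilon/\log(1/\varepsilon)}$ for $\alpha=2$. The Laplace law has constant $h_\pm$ on $(0,1/2]$, so $r_f(\varepsilon)\asymp\sqrt\varepsilon$. This gives Table 1. All of its entries satisfy Assumption 2 with $q=4$ and $\gamma=1/2$.

**Parallelepipeds.** For uniform sources and small $\epsilon$, recovering every facet normal to error $\epsilon$ takes $\Theta(D/\epsilon)$ samples. A root-$n$ rate gives only $O(D/\epsilon^2)$.

**Mixed sources.** Mix one uniform source with $d-1$ Laplace sources. SW-ICA recovers the uniform source to error $O(D/n)$, although each other source can only be recovered to order $\sqrt{D/n}$.

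## 6 Conclusion and Discussion

Starting from the hazard-rate control of spacings in Zhang & Ong (2021), we determined the accuracy of ICA, source by source, for all non-Gaussian laws with two-sided non-decreasing hazard rate. One estimator attains it without knowing the laws.

Two questions remain. The upper and lower bounds differ by the factor $C_q\gamma^{-2}$, so the sharp behaviour for nearly Gaussian sources is not determined. We have also not optimised the sample size of the polynomial-time pilot. Theorem 2 holds from $n$ of order $d$, so any better root-$n$ pilot would improve it directly.

---

# Supplementary Materials

## A Concentration Inequality Proofs

### A.1 Proof of Lemma 1

(a) Assumption 1 says that $h(p)$ is non-increasing and $ph(p)/(1-p)$ is non-decreasing. This gives both inequalities.

Let $x_0$ be the median, so $h_0=2f(x_0)$. For $x\ge x_0$ we have $f(x)\le F(x)f(x_0)/F(x_0)\le h_0$, and the case $x\le x_0$ is symmetric. A density bounded by $h_0$ has variance at least $1/(12h_0^2)$. Hence $h_0\ge1/4$.

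(b) By (a),
$$\int_\varepsilon^{2\varepsilon}h^2\ge\varepsilon h(\varepsilon)^2/16,\tag{3}$$
which gives the first claim. The second follows from $I_f(\varepsilon)\ge h_0^2/2\ge1/32$.

(c) By (a) and (3),
$$\int_\varepsilon^{\varepsilon'}h^2\le\frac{4\varepsilon'^2h(\varepsilon')^2}{\varepsilon}\le64\,\frac{\varepsilon'}{\varepsilon}\int_{\varepsilon'}^{2\varepsilon'}h^2 .$$
This bounds $I_f(\varepsilon)$. The claims for $r_f$ follow, since $I_f$ is non-increasing.

(d) Beyond the median, both hazard rates are at least $1/4$. So $\mathbb P(|\xi-x_0|>x)\le e^{-x/4}$. Each source is therefore centred and uniformly sub-exponential, which is the claim for a basis vector $v$. Independence gives it for all unit $v$. ∎

### A.2 Proof of Lemma 2

Let $W=\langle u,U\rangle$. Let $p=\beta j/m$ with $\beta\in\{0.8,\,1.25,\,1.6,\,2.5\}$. By Lemma 1(a), $\|u\|h(0.97p)\le3c_0$. We will use
$$Q(p)-Q(p')=\int_p^{p'}\frac{dx}{x\,h(x)}.\tag{4}$$

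The function $\log(1-F)$ is concave, so it lies below its tangent at $Q(p)$. By Lemma 1(d), for $c_0$ small,
$$\mathbb P(\xi+W>Q(p))\le p\,\mathbb Ee^{h(p)W}\le1.04p.$$
For $c_0$ small, (4) also gives $Q(0.97p)-Q(p)\ge10\|u\|$. By independence and Chebyshev's inequality,
$$\mathbb P(\xi+W>Q(p))\ge0.97p\cdot\mathbb P(W\ge-10\|u\|)\ge0.96p.$$

By Chernoff's bound, the number of $y_t$ above $Q(p)$ lies in $[0.9\beta j,\,1.1\beta j]$, except with probability $2e^{-cj}$. Taking the four values of $\beta$,
$$Q(1.25j/m)<y_{(j)}\le Q(0.8j/m),\qquad Q(2.5j/m)<y_{(2j)}\le Q(1.6j/m).$$
By (4) and Lemma 1(a), $y_{(j)}-y_{(2j)}$ is within constant factors of $1/h(j/m)$. The failure probabilities sum over $j$ to at most $Ce^{-ck}$. ∎

### A.3 Proof of Lemma 3

We work in Rényi's coupling and ignore ranks with $\lambda_j=0$. The variable $e^{-Y_{2j}}$ is the $2j$-th smallest of $m$ uniform variables. By Chernoff's bound, $e^{-Y_{2j}}\le4j/m$ except with probability $e^{-j/2}$. Assume this holds for all $j$.

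For $3j/4<t<5j/4$, we then have $h(e^{-Y_{t+1}})\ge h(4j/m)\ge\lambda_j/8$. So (2) gives
$$G_{j,b}\le\frac{16}{j\lambda_j}\sum_{t=j+1-b}^{j+b-1}E_t.\tag{5}$$

List the variables of this block as $E_j,E_{j-1},E_{j+1},E_{j-2},\dots$, and continue the list with fresh exponentials. Regard them as the inter-arrival times of a Poisson process, and let $\Pi_j$ be the number of arrivals by time $\mu_j=\rho j\lambda_j/32$. The blocks for different $j$ are disjoint, so the $\Pi_j$ are independent Poisson variables with means $\mu_j$.

By (5), $G_{j,b}\le\rho/2$ whenever $2b-1\le\Pi_j$. Hence
$$N_j\ge\min(j/4,\ \Pi_j/2).$$
Since $\rho\lambda_j\le\eta\sqrt{k/j}\le1$, we have $\mu_j\le j/32$. Therefore $\mathbb P(\Pi_j>j/2)\le(e/16)^{j/2}\le e^{-j/2}$. Outside these events, $N_j\ge\Pi_j/2$.

Finally, let $M=\sum_j\lambda_j\mu_j=\rho V/32$ and $\lambda_{\max}=\max_j\lambda_j\le\sqrt{V/k}$. For $\theta\ge0$,
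$$\log\mathbb E\,e^{\theta(M-\sum_j\lambda_j\Pi_j)}=\sum_j\mu_j\big(e^{-\theta\lambda_j}-1+\theta\lambda_j\big)\le\theta^2\lambda_{\max}M/2.$$
So $\sum_j\lambda_j\Pi_j\ge M/2$, except with probability $\exp(-M/(8\lambda_{\max}))\le e^{-\eta k/256}$. A union bound finishes the proof. ∎

### A.4 Proof of Theorem 1

**Size of $L(\boldsymbol\xi)$.** We have $T_j(\boldsymbol\xi)=\max_{|B|=j}\langle\mathbf 1_B-(j/m)\mathbf 1,\boldsymbol\xi\rangle$. Each coefficient vector has entries in $[-1,1]$ and squared norm at most $j$. Apply Lemma 1(d) and a union bound over at most $(em/j)^j$ sets. This gives $T_j(\boldsymbol\xi)\le Cj\log(em/j)$, except with probability $e^{-j}$. By Cauchy–Schwarz,
$$L(\boldsymbol\xi)\le C\sqrt V\Big(\sum_jj\log^2(em/j)\Big)^{1/2}\le C\sqrt{mV}.$$

**Swapping pairs.** Condition on $\boldsymbol\xi$ in the event of Lemma 3, and relabel the samples so that $\xi_1>\dots>\xi_m$. The $U_t$ are still independent copies of $U$. Put
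$$U_{j,b}=U_{j+b}-U_{j+1-b},\qquad\alpha=\sum_j\lambda_j\big(\mathbf 1_{\{1,\dots,j\}}-(j/m)\mathbf 1\big).$$
All the index pairs are disjoint, so the $U_{j,b}$ are independent.

To bound $T_j(\boldsymbol\xi+\mathbf Uu)$ from below, start from the set $\{1,\dots,j\}$. Replace $j+1-b$ by $j+b$ whenever this increases the sum. Summing over $j$ gives
$$L(\boldsymbol\xi+\mathbf Uu)-L(\boldsymbol\xi)\ge\Big\langle u,\sum_t\alpha_tU_t\Big\rangle+\Psi(u),\tag{6}$$
where
$$\Psi(u)=\sum_{j,b}\lambda_j\big(\langle u,U_{j,b}\rangle-G_{j,b}\big)_+.$$

**Expected gain.** Let $\|u\|=\rho$. The variable $\langle u,U_{j,b}\rangle$ is symmetric, with variance $2\rho^2$ and fourth moment at most $C\rho^4$. By the Paley–Zygmund inequality, it is at least $\rho$ with probability at least $c$. Hence, by Lemma 3,
$$\mathbb E\Psi(u)\ge c\rho\sum_j\lambda_jN_j\ge c_1\rho^2V\tag{7}$$
for a universal $c_1>0$.

**Fluctuations.** Centring does not increase the Euclidean norm, and the ranks are dyadic. Therefore
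$$\|\alpha\|^2\le\sum_{j,j'}\lambda_j\lambda_{j'}\min(j,j')\le6V,\qquad\|\alpha\|_\infty\le\sum_j\lambda_j\le\sqrt{2V/k}.$$
Let
$$Z_1=\rho\Big\|\sum_t\alpha_tU_t\Big\|,\qquad Z_2=\sup_{\|u\|\le\rho}|\Psi(u)-\mathbb E\Psi(u)|.$$

The maps $x\mapsto(x-\lambda_jG_{j,b})_+$ are 1-Lipschitz and vanish at $0$. We use symmetrisation and the contraction principle for convex increasing functions of a supremum (Ledoux & Talagrand, 1991, Theorem 4.12). With independent random signs $\epsilon_{j,b}$, they give
$$\mathbb Ee^{\theta Z_2}\le\mathbb E\exp\Big(4\theta\rho\Big\|\sum_{j,b}\epsilon_{j,b}\lambda_jU_{j,b}\Big\|\Big).$$

A Euclidean norm is at most twice the maximum of linear forms over a net of $5^d$ unit vectors. Also $\sum_{j,b}\lambda_j^2=V/4$. By Lemma 1(d), both $Z=Z_1$ and $Z=Z_2$ satisfy
$$\mathbb Ee^{\theta Z}\le5^d\,e^{C\theta^2\rho^2V}\qquad\text{for }0\le\theta\rho\le c\sqrt{k/V}.$$
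For $d\le\tau\le k$, choose $\theta\rho=c\sqrt{\tau/V}$. Then $Z_1+Z_2\le C\rho\sqrt{\tau V}$, except with probability $2e^{-\tau}$.

Take $\tau=c_2\eta^2k$. The bound becomes $C\sqrt{c_2}\,\rho^2V$, which is at most $c_1\rho^2V/2$ for a small universal $c_2$. The hypothesis on $d$ ensures $\tau\ge d$. Combining this with (6) and (7) proves the theorem. ∎

### A.5 Proof of Corollary 1

Define
$$\Phi(g_0,g)=L(g_0\boldsymbol\xi+\mathbf Ug)-\big(g_0+\langle\zeta,g\rangle\big)L(\boldsymbol\xi).$$
This function is convex and positively homogeneous, and $\Phi(1,0)=0$. For $\|u\|=\rho$, Theorem 1 gives
$$\Phi(1,u)\ge c\rho^2V-C\rho\|\zeta\|\sqrt{mV}=\rho\sqrt V\big(c\eta\sqrt k-C\|\zeta\|\sqrt m\big).$$
This is positive when the constant in the hypothesis on $\zeta$ is small enough. By homogeneity, $\Phi>0$ at every non-zero point with $\|g\|=\rho g_0$.

A minimiser exists, because the program is linear and bounded below. It has $\Phi\le0$, because $(1,0)$ is feasible. Suppose it lies outside the open cone $\{\|g\|<\rho g_0\}$. Then the segment joining it to $(1,0)$ meets the boundary of the cone. The meeting point is feasible, hence non-zero, and it has $\Phi\le0$ by convexity. This is a contradiction. ∎

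## B ICA Proofs

### B.1 Proof of Theorem 2

Write $f=f_i$ and $\varepsilon_s=k_s/m_s$. Rescaling $a$ does not change the directions that the algorithm produces. Changing the sign of $S_i$ changes neither Assumption 1 nor $r_f$. So we may assume that $A^{-1}a$ has $i$-th coordinate $1$ and remaining coordinates $\zeta$, with $\|\zeta\|=\mathrm{err}_i^*(a)$.

Split $A^\top w$ into its $i$-th coordinate $g_0$ and the rest $g$. Step 3 is then the program of Corollary 1 for $(\xi,U)=\sigma(S_i,S_{-i})$.

We show by downward induction that, after phase $s$,
$$g_0>0\quad\text{and}\quad\mathrm{err}_i(w)\le\eta\,C_1\,r_f(\varepsilon_s).\tag{8}$$
Here $C_1$ is universal and independent of $\eta$, and $\eta$ is a universal constant fixed below. Since $k_s\ge k$ and $\varepsilon_s\ge k/n$, the hypotheses on $d$ and $\zeta$ in Theorem 1 and Corollary 1 hold in every phase.

**First phase.** Rescale the single non-zero weight to $h_+(\varepsilon_{s^*})$, which leaves the minimisers unchanged. Corollary 1 gives error at most $\eta/h_+(\varepsilon_{s^*})\le\eta/h_0$. Since $\varepsilon_{s^*}\ge1/16$, Lemma 1(a) gives $I_f(\varepsilon_{s^*})\le Ch_0^2$. So $1/h_0\le Cr_f(\varepsilon_{s^*})$, and (8) holds.

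**Later phases.** Condition on the earlier data, and assume (8) for phase $s+1$. Since $\varepsilon_{s+1}=4\varepsilon_s$, Lemma 1(b,c) gives
$$\mathrm{err}_i(w)\,h_\pm(\varepsilon_s)\le C\eta C_1.$$
Fix $\eta$ so that the right side is at most $c_0$.

The values in Step 2 are $g_0\big(S_i+\langle g/g_0,S_{-i}\rangle\big)$. Apply Lemma 2 to both signs. After multiplying all weights by one positive number, which affects neither the choice of sign nor the minimisers,
$$c\,h_\sigma(j/m_s)\le\lambda_j^\sigma\le h_\sigma(j/m_s)\qquad\text{for all }j\text{ and }\sigma.$$

The function $h_\sigma$ is non-increasing, and the largest rank exceeds $m_s/16$. Hence
$$\sum_jj\,h_\sigma(j/m_s)^2\ge\frac{m_s}{8}\int_{\varepsilon_s}^{1/2}h_\sigma^2.$$
The selected sign therefore has $V\ge cm_sI_f(\varepsilon_s)$, so $\sqrt{k_s/V}\le C_1r_f(\varepsilon_s)$. The weights are independent of the batch in Step 3, so Corollary 1 gives (8).

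The failure probabilities sum to $\sum_sCe^{-c2^sk}\le Ce^{-ck}$. Finally, $\varepsilon_0\le8k/n$, and Lemma 1(c) finishes the proof. ∎

### B.2 Pilot Estimators

The pilots use standard methods: uniform median-of-means (Depersin, 2020), diagonalisation at a random point (Goyal et al., 2014), and one cumulant fixed-point step (Hyvärinen & Oja, 1997). Put $\Delta=\sqrt{D/n}$.

**Proposition 1.** Under Assumptions 1 and 2 and the respective sample size conditions of Theorem 3, each pilot returns columns that satisfy, after reordering,
$$\mathrm{err}_i^*(a_i)\le C_q\Delta/\gamma\qquad\text{for all }i,$$
with probability at least $1-\delta/2$.

Both pilots are linearly equivariant, so in the analysis we take $A=\mathrm{Id}$. Let $K_\ell=\sum_i\kappa_\ell(S_i)\mathbf e_i^{\otimes\ell}$ be the cumulant tensor of order $\ell$. By Lemma 1(d), all moments and cumulants of order at most $2q$ of unit linear forms in $S$ are bounded by $C_q$.

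**Pilot M.** Split the data into $N=\lceil C_qD\rceil$ equal blocks, discarding any remainder. Let $M_\ell(v)$ be the median of the block averages of $\langle v,X\rangle^\ell$. Return the columns of $A'$ for any model $X'=A'S'$ that satisfies Assumptions 1 and 2 and
$$|M_\ell(v)-\mathbb E\langle v,X'\rangle^\ell|\le C_q\Delta\,\|A'^\top v\|^\ell\qquad\text{for all }v\text{ and }\ell\le q.\tag{9}$$

*Proof for Pilot M.* Fix $\ell$ and a unit vector $v$. Call a block bad if its average differs from $\mathbb E\langle v,X\rangle^\ell$ by more than $C_q\sqrt{N/n}$. By Chebyshev's inequality, a block is bad with probability at most $1/8$.

Whether a block is bad depends on the signs of two polynomials in $v$ of degree at most $q$. So these events, indexed by $v$, have VC dimension at most $C_qd$ (Goldberg & Jerrum, 1995). By the VC inequality, with probability at least $1-\delta/2$, for all $v$ and $\ell$ the fraction of bad blocks is at most
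$$1/8+C_q\sqrt{D/N}<1/2.$$
Here the constant in $N$ is chosen large enough. On this event the true model satisfies (9).

Compare the true model with the selected one. The case $\ell=2$ gives $\|A'A'^\top-\mathrm{Id}\|\le C_q\Delta$. It follows that the moments of order at most $q$ of every unit linear form agree within $C_q\Delta$, and hence so do the cumulants. By polarisation, the cumulant tensors $K_\ell$ and $K'_\ell$ agree within $C_q\Delta$ as multilinear forms on unit vectors.

Let $a$ be a column of $A'$, and let $g$ be the corresponding row of $A'^{-1}$. Both have norm $1+O(C_q\Delta)$. Choose $\ell\ge3$ for which the corresponding source of $S'$ has a cumulant $\kappa'$ with $|\kappa'|\ge\gamma$. Then
$$K'_\ell(g,\dots,g,\cdot,\cdot)=\kappa'aa^\top,$$
whereas $K_\ell(g,\dots,g,\cdot,\cdot)$ is diagonal. These two matrices differ by at most $C_q\Delta$ in operator norm. By the Davis–Kahan theorem, $a$ is within angle $C_q\Delta/\gamma$ of a coordinate axis. Distinct columns are nearly orthogonal, so they correspond to distinct axes. ∎

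**Pilot S.** Let $\hat K_\ell$ be the cumulant tensors of the empirical distribution, and let $\hat\Sigma=\hat K_2$.

1. Draw $\lceil\log_2(4/\delta)\rceil$ standard Gaussian vectors $z$, and discard those with $\|z\|^2>4d$.
2. For each remaining $z$, put $v=\hat\Sigma^{-1/2}z$ and form
$$B(z)=\hat\Sigma^{-1/2}\Big(\sum_{\ell=3}^q\hat K_\ell(v,\dots,v,\cdot,\cdot)\Big)\hat\Sigma^{-1/2}.$$
3. Keep the matrix whose smallest eigenvalue gap is largest.
4. For each of its unit eigenvectors $o$, put $w=\hat\Sigma^{-1/2}o$. Choose $\ell\in\{3,\dots,q\}$ to maximise $|\hat K_\ell(w,\dots,w)|$, and return $a=\hat K_\ell(w,\dots,w,\cdot)$.

*Proof for Pilot S.* Let $P$ denote any quantity bounded by $(D/\gamma)^{C_q}$. By taking the exponent in the sample size large enough, we can make each product $P\Delta$ below smaller than a small multiple of $\gamma$.

*Sampling error.* A product $Y$ of at most $q$ unit linear forms in $S$ satisfies $\|Y\|_p\le C_qp^q$ for $p\ge2$. Rosenthal's inequality (Pinelis, 1994) states that, for independent centred $Y_t$,
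$$\Big\|\sum_tY_t\Big\|_p\le C\sqrt p\,\Big(\sum_t\mathbb EY_t^2\Big)^{1/2}+Cp\Big(\sum_t\mathbb E|Y_t|^p\Big)^{1/p}.$$
For $p\ge4$ and $n\ge p^{4q+2}$, it shows that the empirical mean of $Y$ is within $C_q\sqrt{p/n}$ of $\mathbb EY$, except with probability $e^{-p}$.

Cumulants are fixed polynomials in such moments. Take $p=C_qD$, and use a union bound over all tensor entries and a net of $5^d$ directions. With probability at least $1-\delta/4$, for all $2\le\ell\le q$ and all $i$,
$$\|\hat K_\ell-K_\ell\|_F\le P\Delta,\qquad\|(\hat K_\ell-K_\ell)(\mathbf e_i,\dots,\mathbf e_i,\cdot)\|\le C_q\Delta.\tag{10}$$

*Eigenvectors.* Let $\pi_i(x)=\sum_{\ell=3}^q\kappa_\ell(S_i)x^{\ell-2}$. By (10), every retained $B(z)$ is within $P\Delta$ of $\mathrm{diag}(\pi_i(z_i))$ in operator norm.

Each $\pi_i$ has a non-constant coefficient of size at least $\gamma$. So $\mathbb E(\pi_i(z_i)-y)^2\ge\gamma^2/C_q$ for every real $y$. The anti-concentration inequality of Carbery & Wright (2001) then gives
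$$\mathbb P(|\pi_i(z_i)-y|\le x)\le C_q(x/\gamma)^{1/q}.$$
The $z_i$ are independent. Hence, with probability at least $1/2$, a draw is retained and has all values $\pi_i(z_i)$ at least $\gamma(4C_qd^2)^{-q}$ apart.

Some draw has this property with probability at least $1-\delta/4$. By Weyl's inequality, the selected draw then has gaps at least $1/P$. By the Davis–Kahan theorem, after reordering and changing signs, $\|w_i-\mathbf e_i\|\le P\Delta$ for all $i$.

*Final step.* Write $w=w_i$. We have $|\hat K_\ell(w,\dots,w)-\kappa_\ell(S_i)|\le P\Delta$ for each $\ell$. So the chosen order satisfies $|\kappa_\ell(S_i)|\ge\gamma/2$. By multilinearity and (10),
$$a=K_\ell(w,\dots,w,\cdot)+(\hat K_\ell-K_\ell)(\mathbf e_i,\dots,\mathbf e_i,\cdot)+O(P\Delta^2).$$
Coordinate $i'$ of the first term is $\kappa_\ell(S_{i'})\langle w,\mathbf e_{i'}\rangle^{\ell-1}$. Since $\ell\ge3$, its coordinates other than $i$ have total norm at most $P\Delta^2$. Its $i$-th coordinate has size at least $\gamma/3$. Therefore $\mathrm{err}_i^*(a)\le C_q(\Delta+P\Delta^2)/\gamma\le C_q\Delta/\gamma$. ∎

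### B.3 Proof of Theorem 3

Condition on the event of Proposition 1 for the first half of the data. With $k$ a sufficiently large multiple of $\gamma^{-2}D$, where the multiple depends only on $q$, every pilot column satisfies the hypothesis of Theorem 2 on the second half. The total failure probability is at most $\delta/2+dCe^{-ck}\le\delta$. By Lemma 1(c), the errors are at most $C(k/D)\,r_{f_i}(D/n)$.

Pilot S handles tensors with at most $d^q$ entries, and Algorithm 1 solves $O(\log n)$ linear programs per column. This gives the claim on running time. ∎

### B.4 Proof of Theorem 4

Write $f=f_i$, $\xi=S_i$ and $U=S_{-i}$, and identify $u$ with a vector in $\mathbb R^{d-1}$. Under $A_u$, an observation is $(U,\ \xi+\langle u,U\rangle)$. Moreover, $\mathrm{err}_i(\hat w)=\|\hat u-u\|$, where $\hat u=-\hat w_{-i}/\hat w_i$.

Put $\varepsilon=\max(d,\log(1/\delta))/n$ and $r=r_f(\varepsilon)$. By Lemma 1(c), $r\ge c\,r_f(D/n)$.

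**Step 1: shifts.** Let $\mathsf H^2(y)=\int\big(\sqrt{f(x+y)}-\sqrt{f(x)}\big)^2dx$. We claim that
$$\mathsf H^2(y)\le C\varepsilon\big(|y|/r+y^2/r^2\big).\tag{11}$$

Let $F_*=\min(F,1-F)$. By Assumption 1, $\log f-\log(1-F)$ is non-decreasing and $\log f-\log F$ is non-increasing. So $\log f$ is locally Lipschitz on the support interval, with $|(\log f)'|\le f/F_*$.

For $0<\varepsilon'\le\varepsilon$, define
$$\varphi=\sqrt f\cdot\min\big\{1,\ (F_*/\varepsilon'-1)_+\big\}.$$
Then $\|\sqrt f-\varphi\|_2^2\le4\varepsilon'$. Also
$$|\varphi'|\le\tfrac52\,(f/F_*)\sqrt f\;\mathbf 1\{F_*\ge\varepsilon'\},$$
so $\|\varphi'\|_2^2\le CI_f(\varepsilon')$. By the triangle inequality,
$$\mathsf H^2(y)\le C\varepsilon'+Cy^2I_f(\varepsilon').$$
Choose $\varepsilon'=\varepsilon\min(1,|y|/r)$. Lemma 1(c) and the identity $I_f(\varepsilon)=\varepsilon/r^2$ give (11).

**Step 2: entropy.** Let $Z$ be a standard Gaussian variable independent of $\xi$. Let $p_s$, $J(s)$ and $\Gamma(s)$ be the density, Fisher information and differential entropy of $\xi+sZ$. With $f_\pm=f(x\pm sZ)$, the symmetry of $Z$ gives
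$$p_s'(x)=\frac1{2s}\,\mathbb E[Z(f_+-f_-)].$$
Factor the difference as $(\sqrt{f_+}-\sqrt{f_-})(\sqrt{f_+}+\sqrt{f_-})$ and apply Cauchy–Schwarz:
$$p_s'(x)^2\le s^{-2}\,\mathbb E\big[Z^2(\sqrt{f_+}-\sqrt{f_-})^2\big]\,p_s(x).$$
Together with (11), this yields
$$J(s)\le s^{-2}\,\mathbb E[Z^2\mathsf H^2(2sZ)]\le C\varepsilon\Big(\frac1{sr}+\frac1{r^2}\Big).$$

De Bruijn's identity states that $\Gamma'(s)=sJ(s)$. The entropy $\Gamma(0)$ is finite, because $f$ is bounded and has finite variance. Moreover, $\Gamma$ is continuous at $0$. Indeed, $\Gamma(s)\ge\Gamma(0)$, and the reverse inequality in the limit follows from lower semicontinuity of the relative entropy to a Gaussian. Integrating,
$$\Gamma(s)-\Gamma(0)\le C\varepsilon\big(s/r+s^2/r^2\big).\tag{12}$$

**Step 3: the case $d\ge\log(1/\delta)$.** Let $d'=d-1$, and draw $u\sim N(0,(r^2/d')\,\mathrm{Id})$. Given $U$, the variable $\langle u,U\rangle$ is Gaussian with variance $r^2\|U\|^2/d'$. By subadditivity of entropy, (12) and $\mathbb E\|U\|^2=d'$, the mutual information between $u$ and the data is at most
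$$n\,\mathbb E\big[\Gamma(r\|U\|/\sqrt{d'})-\Gamma(0)\big]\le Cn\varepsilon\le Cd'.$$

Every ball of radius $c_3r$ has prior mass at most $(c_3\sqrt e)^{d'}$. Fano's inequality gives
$$\mathbb P(\|\hat u-u\|\le c_3r)\le\frac{Cd'+\log2}{d'\log(1/(c_3\sqrt e))}\le\frac12$$
for a small universal $c_3$.

By Lemma 1(b) and $n\ge CD$, we have $\mathbb P(\|u\|>1/4)\le16r^2\le1/8$. So some $u$ with $\|u\|\le1/4$ has failure probability at least $3/8>\delta$.

**Step 4: the case $d<\log(1/\delta)$.** Compare $u=0$ with a vector of norm $c_4r\le1/4$. By (11), the squared Hellinger distance between the two laws of one observation is
$$\mathbb E\,\mathsf H^2(\langle u,U\rangle)\le C\varepsilon(c_4+c_4^2)\le\varepsilon/8$$
for a small universal $c_4$. The Hellinger affinity of the $n$-fold products is then at least $(1-\varepsilon/16)^n\ge e^{-n\varepsilon/8}=\delta^{1/8}$.

By Le Cam's inequality, the two error probabilities of any test sum to at least half the squared affinity. So, under one of the two hypotheses, $\|\hat u-u\|\ge c_4r/2$ with probability at least $\delta^{1/4}/4$. This exceeds $\delta$, because $\delta\le1/8$. ∎
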